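# Training with a Small Budget, Exploring with a Large One: The Exact Horizon for Multi-layered Network Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-layered network exploration (MuLaNE), a budget of random-walk steps is divided among the layers of a network so as to maximize the total weight of the distinct nodes visited. Existing learning algorithms train at the budget they optimize for. We ask whether a learner that trains with $b$ steps per round can allocate a much larger budget $B$. For directed layers it cannot. For undirected layers we find a sharp threshold. Suppose that each starting distribution has Rényi divergence at most $H$ from stationarity; for a fixed starting node $x$, this divergence is $\ln(1/\pi_x)$. As $b,H\to\infty$, a loss of $o(B)$ is achievable below

$$B^*=b\coth\frac{H}{2b}$$

and is impossible above it. In particular, $B^*\sim 2b^2/H$ when $H=o(b)$. No mixing assumption is needed, and the layers may overlap. Below the threshold we determine the exact exponent of the minimax loss. For $20b\le B\le B^*/2$, we show that $\exp(\Theta(BH/b))$ training rounds are necessary and sufficient. The main tool is a total-variation bound for rescaled Chebyshev polynomials of an arbitrary reversible chain.

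## 1 Introduction

Random walks are a standard way to search networks that can only be accessed locally. Liu et al. (2021) modeled the search of several networks at once as the MuLaNE problem. Each layer has its own walker, each step costs one unit of budget, and the reward is the total weight of the distinct nodes found. In their online setting the network is unknown, and a good allocation is learned over many rounds with the same budget.

The rounds available for learning may, however, be much smaller than the exploration that matters. A peer-to-peer client may have logs of many queries with a small hop limit and need to plan one deep search. A crawler may run short pilot crawls before committing to a long one. The algorithm of Liu et al. treats the probability of visiting a node within $k$ steps as a separate unknown for each $k$. It therefore learns nothing about budgets above the training budget.

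We call this the **budget transfer** problem. There is one evident obstacle: a long walk may reach nodes that no short walk can see. We show that, for undirected layers, this obstacle alone determines the worst case. With a start of divergence $H$, a path with geometrically growing edge weights carries the walker a distance $b$ in time about $B^*=b\coth(H/2b)$. Before that time, on every undirected network, the reward of long walks is predicted by a fixed linear combination of the rewards of short ones.

Our contributions are as follows.

1. We give an explicit formula that extrapolates visiting probabilities from budget $b$ to budget $B$ for arbitrary starting distributions. Its error, summed over all nodes, does not depend on the number of nodes (Theorem 1).
2. We turn this formula into a learning algorithm for overlapping layers (Theorem 2).
3. We prove matching lower bounds. They give the threshold $B^*$ and the error exponent with exact constants (Theorem 3), and the logarithm of the number of rounds up to constants (Theorem 4).

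All proofs are in the supplementary material.

### 1.1 Related Work

MuLaNE is due to Liu et al. (2021). Liu et al. (2022) improved its regret bounds with variance-aware confidence intervals. Both papers learn and act at the same budget.

Predicting the yield of a larger sample is the unseen species problem of Good and Toulmin (1956). From $n$ independent samples one can extrapolate to order $n\log n$ (Orlitsky et al., 2016; Valiant and Valiant, 2016), and Polyanskiy and Wu (2019) found the optimal error exponent. Raghunathan et al. (2017) treat several populations and use extrapolation to allocate a sampling budget, which makes theirs the closest problem to ours. These results assume independent samples. Pananjady et al. (2024) estimate the missing mass of a stationary Markov chain, with an error that depends on its mixing time. Our walks need not be stationary and may remain far from mixed throughout. Short walks have also been used to estimate the spectrum of a graph (Cohen-Steiner et al., 2018; Jin et al., 2023).

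Our proof builds on three earlier ideas.

- Carne (1985) expanded the powers of a reversible chain in Chebyshev polynomials. Truncating his expansion and arguing in $L^2$ bounds the error at one node by about $e^{H/2-b^2/(2B)}$. This is useful only for $B<b^2/H$, at most half of the true horizon. We use instead the rescaled polynomials of Chebyshev acceleration (Golub and Varga, 1961), without assuming a spectral gap.
- We control these polynomials through numerical ranges in $L^p$, computed edge by edge. This is the method behind the analyticity theorem of Liskevich and Perelmuter (1995). Here $p$ varies along a contour of integration.
- Our hard instance is a biased path. Virág (2002) proved sharp bounds on how quickly a walk can travel a given distance, for which such paths are extremal. We show that they are also extremal for prediction.

Section 2 defines the problem. Section 3 extrapolates the visiting probabilities. Section 4 gives the learning algorithm, Section 5 gives the threshold, and Section 6 concludes.

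## 2 Problem Settings

**Basic Notations.** There are $m\ge2$ layers. Layer $i$ is a finite weighted graph on a node set $\mathcal V_i$, and these sets may overlap. Node $u$ has a weight $\sigma_u\in[0,1]$. Unless stated otherwise, every layer is connected and *undirected*: its edge weights are symmetric, and loops are allowed. Its stationary distribution $\pi_i$ is then proportional to weighted degree. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Exploration Rule.** Walker $i$ draws its first node from a distribution $\alpha_i$ and then follows edges with probability proportional to their weights. With budget $k_i$ it visits $k_i$ nodes, counting the first node and all repetitions. The walkers are independent.

**Reward Function.** Let $P_{i,u}(k)$ be the probability that walker $i$ visits $u$ with budget $k$. The expected reward of an allocation $\mathbf k=(k_1,\dots,k_m)$ is

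$$r(\mathbf k)=\sum_u\sigma_u\Big(1-\prod_{i=1}^m\big(1-P_{i,u}(k_i)\big)\Big).\tag{1}$$

We write $|\mathbf k|=\sum_i k_i$. As in the experiments of Liu et al. (2021), there are no separate caps on individual layers.

**Starting Distributions.** For $H\ge2$, an instance is *$H$-bounded* if

$$\ln\sum_{u\in\mathcal V_i}\frac{\alpha_{i,u}^2}{\pi_{i,u}}\le H\qquad\text{for every layer }i.$$

The left side is the Rényi divergence of order two. It is $0$ for a stationary start and $\ln(1/\pi_{i,x})$ for a start at a fixed node $x$. On an unweighted layer with $E$ edges it is at most $\ln(2E)$.

**Problem Formulation.**

**Definition 1.** In the *budget transfer* problem, the learner knows $m,b,B,H$ and $T$. In each of $T$ rounds it chooses an allocation of total size at most $b$, and observes fresh trajectories and the weights of the visited nodes. It then outputs $\hat{\mathbf k}$ with $|\hat{\mathbf k}|\le B$. Its *loss* is

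$$\max_{|\mathbf k|\le B}r(\mathbf k)-\mathbb E\,r(\hat{\mathbf k}).$$

Let $\mathrm{Loss}_T$ be the minimax loss over $H$-bounded instances of all sizes, and let $\mathrm{Loss}_\infty=\inf_T\mathrm{Loss}_T$. Both lie in $[0,B]$.

## 3 Extrapolating the Visiting Probabilities

In this section we fix one layer and drop its index. Let $\mathbf P$ be its transition matrix. Norms and the pairing $\langle g,h\rangle=\sum_u\pi_ug(u)h(u)$ are taken with respect to $\pi$. The density $f=\alpha/\pi$ satisfies $\|f\|_1=1$ and $\|f\|_2\le e^{H/2}$.

Let $\chi_u$ be the indicator of $u$ and put $v_u=\mathbf 1-\chi_u$. Let $\mathbf S_u$ be $\mathbf P$ with row and column $u$ set to zero. Then

$$P_u(k)=1-\langle f,\mathbf S_u^{k-1}v_u\rangle\qquad(k\ge1).\tag{2}$$

Training gives access to the powers of $\mathbf S_u$ below $b$. We therefore want to replace $z^{k-1}$ by a polynomial of degree less than $b$.

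### 3.1 Properties of the Rescaled Chebyshev Polynomials

Fix an integer $d\ge1$, and put

$$\gamma=\frac H{2d},\qquad \rho=\frac1{\cosh\gamma}.$$

Let $\Psi_j$ be the polynomial of degree $j$ defined by

$$\Psi_j(\rho\cosh w)=\frac{\cosh jw}{\cosh j\gamma}.$$

This is the Chebyshev polynomial of $[-\rho,\rho]$, normalized so that $\Psi_j(1)=1$.

Let $(Y_n)$ be the following chain on $\mathbb Z_{\ge0}$. It starts at $0$ and always moves from $0$ to $1$. From $j\ge1$ it moves by $\pm1$ with mean $\tanh\gamma\tanh j\gamma$. Let $\tau$ be its hitting time of $d$.

**Lemma 1.** *Let $q_n(z)=\mathbb E[\Psi_{Y_n}(z);\,\tau>n]$. Then*

$$z^n=q_n(z)+\Psi_d(z)\,\mathbb E[z^{n-\tau};\,\tau\le n].$$

*The polynomial $q_n$ has degree less than $d$, and the absolute values of its coefficients sum to at most $3^d$.*

The next lemma bounds the weight of the remainder. We state it for a class of chains that also covers our hard instance.

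**Lemma 2.** *Consider a chain started at $0$ that moves from $0$ to $0$ or $1$, and moves from each of $1,\dots,d-1$ by $\pm1$ with mean at most $\tanh\gamma$. For $t>0$ and $\eta\ge\gamma$, its hitting time $\tau$ of $d$ satisfies*

$$\Pr(\tau\le t)\le2\Big(\frac{\cosh\eta}{\cosh\gamma}\Big)^te^{-d(\eta-\gamma)}.$$

*In particular, $\Pr(\tau\le t)\le2e^{-(d-t\tanh\gamma)^2/(2t)}$ whenever $t\tanh\gamma\le d$.*

It remains to control the factor $\Psi_d$. It is exponentially small on $[-\rho,\rho]$, but the layer may have eigenvalues anywhere in $[-1,1]$. The spectral theorem alone gives only $\|\Psi_d(\mathbf P)f\|_1\le e^{H/2}$. Our main lemma replaces this by $O(H)$. Write $\Psi_d[z,x]$ for the polynomial $(\Psi_d(z)-\Psi_d(x))/(z-x)$.

**Lemma 3.** *Let $\mathbf M$ be a nonnegative matrix with row sums at most $1$ such that $\pi_u\mathbf M(u,u')$ is symmetric. Let $\|f\|_1\le1$ and $\|f\|_2\le e^{H/2}$, where $H\ge2$. Then*

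$$\text{(a)}\quad\|\Psi_d(\mathbf M)f\|_1\le CH,$$

$$\text{(b)}\quad\sum_u\pi_u\max_{x\in[-1,1]}\big|(\Psi_d[\mathbf M,x]f)(u)\big|\le Cd^2e^{2\gamma}.$$

### 3.2 The Extrapolation Formula

Choose a *stride* $s\in\{1,\dots,b\}$ and set

$$d=\lfloor b/s\rfloor,\qquad\gamma=\frac H{2d},\qquad\phi=\Pr(\tau\le B/s).\tag{3}$$

Stride $1$ reaches the full horizon. Larger strides give smaller coefficients and so need fewer rounds.

For $b<k\le B$, write $k-1=sn+\ell$ with $0\le\ell<s$. Define coefficients $a_{k,j}$ and extrapolated probabilities by

$$z^\ell q_n(z^s)=\sum_{j=1}^ba_{k,j}z^{j-1},\qquad\widetilde P_u(k)=\sum_{j=1}^ba_{k,j}P_u(j).\tag{4}$$

This is possible because the polynomial has degree at most $sd-1\le b-1$. For $0\le k\le b$, set $a_{k,j}=\mathbb 1\{j=k\}$, so that $\widetilde P_u(k)=P_u(k)$. The coefficients do not depend on the graph.

**Theorem 1.** *For every layer of an $H$-bounded instance and every $k\le B$,*

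$$\max_u|\widetilde P_u(k)-P_u(k)|\le CH\phi,\qquad\sum_u|\widetilde P_u(k)-P_u(k)|\le C\big(BH+bd\,e^{2\gamma}\big)\phi.$$

## 4 Learning for Budget Transfer

Individual visiting probabilities may be too small to estimate. Since (4) is linear and the walkers are independent, we can estimate the total reward directly.

**Algorithm 1: Chebyshev Budget Transfer (CBT)**

**Input:** $m,b,B,H$, a number of rounds $T\ge m$, and a stride $s$.

1. Set $J=\lfloor T/m\rfloor$ and compute the coefficients in (4).
2. Run $J$ batches of $m$ rounds. In round $i$ of a batch, give all $b$ steps to layer $i$.
3. For each batch, define
$$Z_{i,u}(k)=\sum_{j=1}^ba_{k,j}\,\mathbb 1\{\text{walker }i\text{ visits }u\text{ in its first }j\text{ steps}\},$$
$$U(\mathbf k)=\sum_u\sigma_u\Big(1-\prod_{i=1}^m\big(1-Z_{i,u}(k_i)\big)\Big).$$
4. Let $\hat r(\mathbf k)$ be the average of $U(\mathbf k)$ over the batches.
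5. **Return** a maximizer of $\hat r$ among allocations with $|\mathbf k|\le B$ whose entries are multiples of $\lceil B/J\rceil$.

Unvisited nodes contribute zero to $U$, so the algorithm uses only observed weights.

**Theorem 2.** *On every $H$-bounded instance, the loss of CBT is at most*

$$Cm\big(BH+bd\,e^{2\gamma}\big)\phi\,(1+CH\phi)^{m-1}+CB\,4^{md}\sqrt{\frac{m\ln(2J)}J}.$$

**Remark 1.** The first term is the bias and the second is the sampling error. Neither depends on the number of nodes or on a mixing time. For fixed $m$, CBT uses a number of arithmetic operations polynomial in $B$ and $T$. We make no computational claim for growing $m$.

**Remark 2.** Stationary starts are covered by $H=2$. With $s=1$, fixed $m$ and $b\le B\le b^2$, Lemma 2 bounds the bias by $O(b^2e^{-b^2/(2B)})$. This is $o(B)$ whenever $B=o(b^2)$.

## 5 The Exact Horizon

Let $\mathrm{kl}$ denote the relative entropy between Bernoulli distributions. Define

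$$B^*=b\coth\frac H{2b},\qquad I=B\cdot\mathrm{kl}\Big(\frac{1+b/B}2\,\Big\|\,\frac{1+b/B^*}2\Big)\quad\text{for }b\le B\le B^*.$$

**Theorem 3.** *Fix $m\ge2$ and $\varepsilon\in(0,1)$. Let $b,H\to\infty$ at arbitrary rates, and let $B$ vary with them.*

1. *If $B\le(1-\varepsilon)B^*$, then $\mathrm{Loss}_\infty=o(B)$.*
2. *If $B\ge(1+\varepsilon)B^*$, then eventually $\mathrm{Loss}_\infty\ge c\varepsilon^2B$.*
3. *If $(1+\varepsilon)b\le B\le(1-\varepsilon)B^*$, then $\mathrm{Loss}_\infty=B\,e^{-(1+o(1))I}$.*

*CBT with stride $1$ attains the upper bounds.*

**Remark 3.** We always have $2b^2/H\le B^*\le b+2b^2/H$. If $B/b\to\infty$ in part 3, the exponent simplifies to

$$I\sim\frac{b^2}{2B}\Big(1-\frac B{B^*}\Big)^2.$$

The next theorem gives the cost of transfer in training rounds.

**Theorem 4.** *Fix $m\ge2$, let $H\to\infty$, and suppose that $20b\le B\le B^*/2$.*

1. *If $\ln T\ge CmBH/b$, then $\mathrm{Loss}_T=o(B)$.*
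2. *If $\ln T\le cBH/b$, then eventually $\mathrm{Loss}_T\ge cB$.*

Finally, the layers must be undirected for any of this to hold.

**Proposition 1.** *If directed layers are allowed and $B>b$, the minimax loss is at least $(B-b)/4$ for every $T$, even with stationary starts.*

## 6 Conclusions and Future Work

On undirected layers, feedback at budget $b$ determines a nearly optimal allocation up to budget $b\coth(H/2b)$, and in the worst case no further. Below that budget, the minimax loss decays at the same exponential rate as the probability that a biased walk leaves the region covered by training.

Three questions remain. Our hard instance starts from a fixed node, so it does not determine the exponent for exactly stationary starts. It also uses edge weights, and classes such as regular graphs may have a longer horizon. Finally, our loss is additive, and a multiplicative guarantee would be useful when the optimal reward is much smaller than $B$.

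# Supplementary Material

Section A proves Lemmas 1–3. Section B proves Theorems 1 and 2. Section C constructs the hard instance. Section D proves the results of Section 5.

## A Proofs for the Rescaled Chebyshev Polynomials

### A.1 Proof of Lemma 1

We have $z\Psi_0=\Psi_1$. For $j\ge1$, put $\mu_j=\tanh\gamma\tanh j\gamma$. The identity $2\cosh w\cosh jw=\cosh(j+1)w+\cosh(j-1)w$ gives

$$z\Psi_j=\tfrac{1+\mu_j}2\,\Psi_{j+1}+\tfrac{1-\mu_j}2\,\Psi_{j-1}.$$

Hence $z^{n-t}\Psi_{Y_t}(z)$, for $0\le t\le n$, is a martingale. Stopping it at $\min(\tau,n)$ gives the identity.

On $\{\tau>n\}$ we have $Y_n<d$, which gives the degree bound. By its three-term recurrence, the usual Chebyshev polynomial of degree $j$ has absolute coefficient sum at most $3^j$. Passing to $\Psi_j$ multiplies this sum by at most $\cosh^j\gamma/\cosh j\gamma\le1$. ∎

### A.2 Proof of Lemma 2

Call the chain $X$. Put $a=\eta-\gamma$ and

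$$\Lambda=\cosh a+\tanh\gamma\sinh a=\frac{\cosh\eta}{\cosh\gamma}\ge1.$$

Before time $\tau$, the addition formula gives $\mathbb E[\cosh aX_{n+1}\mid X_n]\le\Lambda\cosh aX_n$, including when $X_n=0$. Optional stopping yields $\Lambda^{-t}\cosh(ad)\Pr(\tau\le t)\le1$, which proves the first bound.

Since $(\ln\cosh)''\le1$, we have $\ln\Lambda\le a\tanh\gamma+a^2/2$. Taking $a=d/t-\tanh\gamma$ proves the second bound. ∎

### A.3 Proof of Lemma 3

We write both expressions as integrals of the resolvent of $\mathbf M$. The contour is chosen so that the growth of the resolvent cancels the decay of $\Psi_d$ at every point.

Put $A=\gamma\tanh\gamma$ and $\delta=1/d$. Since $d\gamma=H/2\ge1$,

$$\delta\le\min(1,\gamma)\le2\sqrt A,\qquad\sqrt A\le\gamma.\tag{5}$$

**Step 1: the contour.** For $y\ge0$, let

$$G(y)=A\,\frac{\sinh2y}{2y}-\sinh^2y=A+\sum_{k\ge1}\Big(A-k-\frac12\Big)\frac{(2y)^{2k}}{(2k+1)!}.$$

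Then $G(0)=A$ and $G(\gamma)=0$. The coefficients of $G'$ change sign at most once, from positive to negative. So $G$ is strictly decreasing after an initial interval of increase, and this interval is empty if $A\le3/2$.

For $\theta\in[0,2\pi]$, define $y=y(\theta)$ as follows.

- If $\sin^2\theta<A$, let $y\in(0,\gamma]$ be the unique positive solution of $G(y)=\sin^2\theta$. Call such $\theta$ *curved*.
- Otherwise let $y=0$. Call such $\theta$ *flat*.

Flat values exist only if $A\le1$. Thus $y(\theta)$ is continuous, and it is monotone on each quadrant. Let $\Gamma$ be the closed rectifiable curve

$$z=\rho\cosh w,\qquad w=y(\theta)+\delta+\mathrm i\theta.$$

For each $\theta$, set

$$\omega=y/\gamma,\qquad\xi=\sinh(y+\mathrm i\theta),\qquad\lambda=\rho\sinh y\cosh y.$$

We have $|\xi|^2=\sinh^2y+\sin^2\theta$. For curved $\theta$ this equals $A\sinh(2y)/(2y)$. Hence $|\xi|^2\ge A$ in both cases.

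The addition formula for $\cosh$ gives

$$\operatorname{Re}(\bar\xi z)=\lambda\cosh\delta+\rho|\xi|^2\sinh\delta\ge\lambda+\rho|\xi|^2\delta.\tag{6}$$

Similarly, $|\sinh w|\le|\xi|\cosh\delta+(1+|\xi|)\sinh\delta\le C|\xi|$ by (5). Together with the definition of $\Psi_d$, this shows that on $\Gamma$

$$|dz|\le C\rho|\xi|\,|dw|,\qquad|\Psi_d(z)|\le2e\cdot e^{-d(\gamma-y)}.\tag{7}$$

**Step 2: a scalar inequality.** We claim that for all real $t$ and $\psi$,

$$\operatorname{Re}\big(\bar\xi\cosh(\omega t+\mathrm i\psi)\big)\le\lambda\cosh t.\tag{8}$$

For flat $\theta$, both sides vanish. For curved $\theta$, Cauchy–Schwarz bounds the square of the left side by $(\operatorname{Re}\xi)^2+|\xi|^2\sinh^2\omega t$. It is therefore enough to show that the even function

$$D(t)=\lambda^2\cosh^2t-(\operatorname{Re}\xi)^2-|\xi|^2\sinh^2\omega t$$

is nonnegative.

Since $\operatorname{Re}\xi=\cos\theta\sinh y$, we have $D(\gamma)=0$. For $t>0$,

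$$\frac{D'(t)}{\sinh2t}=\lambda^2-\omega|\xi|^2\,\frac{\sinh2\omega t}{\sinh2t}.$$

This is nondecreasing in $t$ because $\omega\le1$. It vanishes at $t=\gamma$, because $\lambda^2\sinh2\gamma$ and $\omega|\xi|^2\sinh2y$ both equal $\frac12\tanh\gamma\sinh^22y$. So $D$ attains its minimum at $\gamma$, which proves (8).

Taking $t=0$ in (8) gives $\operatorname{Re}(\bar\xi x)\le\lambda$ for all $x\in[-1,1]$. By (6),

$$|z-x|\ge\rho|\xi|\delta\ge\Delta:=\rho\sqrt A\,\delta\qquad(z\in\Gamma,\ x\in[-1,1]).\tag{9}$$

The curve $\Gamma$ winds once around $0$ and avoids $[-1,1]$, so it winds once around all of $[-1,1]$. This interval contains the spectrum of $\mathbf M$.

**Step 3: the resolvent bound.** We claim that on $\Gamma$,

$$\|(z-\mathbf M)^{-1}f\|_1\le\frac{e^{d(\gamma-y)}}{\rho|\xi|\delta}.\tag{10}$$

Let $p=2/(1+\omega)\in[1,2]$ and $h=(z-\mathbf M)^{-1}f$. Put $h^*=|h|^{p-2}\bar h$, with $h^*=0$ where $h=0$.

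Take two nodes $u,u'$ at which $h$ is nonzero. Write $|h(u)|=Re^{t/p}$ and $|h(u')|=Re^{-t/p}$, and let $\psi=\arg h(u)-\arg h(u')$. Then

$$h^*(u)h(u')+h^*(u')h(u)=2R^p\cosh(\omega t+\mathrm i\psi),\qquad|h(u)|^p+|h(u')|^p=2R^p\cosh t.$$

So (8) gives

$$\operatorname{Re}\Big(\bar\xi\big[h^*(u)h(u')+h^*(u')h(u)\big]\Big)\le\lambda\big(|h(u)|^p+|h(u')|^p\big).$$

This also holds when $h(u)h(u')=0$, since the left side is then zero.

Sum this inequality with the symmetric weights $\pi_u\mathbf M(u,u')/2$. The row sums of $\mathbf M$ are at most $1$, so $\operatorname{Re}(\bar\xi\langle h^*,\mathbf Mh\rangle)\le\lambda\|h\|_p^p$. Since $f=zh-\mathbf Mh$, inequality (6) and Hölder's inequality give

$$\rho|\xi|^2\delta\,\|h\|_p^p\le\operatorname{Re}\big(\bar\xi\langle h^*,f\rangle\big)\le|\xi|\,\|h\|_p^{p-1}\|f\|_p.$$

Finally, $\|h\|_1\le\|h\|_p$ and $\|f\|_p\le\|f\|_1^\omega\|f\|_2^{1-\omega}\le e^{d(\gamma-y)}$. This proves (10).

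**Step 4: the curved part.** Let $\Gamma_{\rm c}$ and $\Gamma_{\rm f}$ be the curved and flat parts of $\Gamma$. The curved values of $\theta$ have measure at most $2\pi\sqrt A\le2\pi\gamma$, and $y$ has total variation at most $4\gamma$. So $\Gamma_{\rm c}$ has length at most $C\gamma$ in the variable $w$. The exponential factors in (7) and (10) cancel, and

$$\int_{\Gamma_{\rm c}}|\Psi_d(z)|\,\|(z-\mathbf M)^{-1}f\|_1\,|dz|\le C\gamma/\delta=Cd\gamma.\tag{11}$$

**Step 5: proof of (a).** By Cauchy's formula,

$$\Psi_d(\mathbf M)f=\frac1{2\pi\mathrm i}\oint_\Gamma\Psi_d(z)(z-\mathbf M)^{-1}f\,dz.$$

The curved part is bounded by (11). For the flat part, we show that

$$\Big|\int_{\Gamma_{\rm f}}\frac{\Psi_d(z)}{z-x}\,dz\Big|\le Ce^{-d\gamma}\qquad(x\in[-1,1]).\tag{12}$$

The spectral theorem then bounds the $L^2$ norm of the flat part, and hence its $L^1$ norm, by $Ce^{-d\gamma}\|f\|_2\le C$. This gives (a).

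To prove (12), write $x=\rho\cosh a$, where $a$ is purely imaginary or has imaginary part $0$ or $\pi$. The integral equals

$$\frac1{\cosh d\gamma}\int\cosh(d\cdot w)\,K(w)\,dw,\qquad K(w)=\frac12\Big(\coth\frac{w-a}2+\coth\frac{w+a}2\Big),$$

taken over at most two segments of the line $\operatorname{Re}w=\delta$.

These segments stay at distance at least $\delta/2$ from the poles $\pm a+2\pi\mathrm i\mathbb Z$. For imaginary $a$ the distance is at least $\delta$. In the other cases it is at least $|\sin\theta|\ge\sqrt A\ge\delta/2$.

We have $|\sinh(w/2)|\ge c\operatorname{dist}(w,2\pi\mathrm i\mathbb Z)$. Hence $|K|\le Cd$ on the segments, and $\int|K'|\,|dw|\le Cd$. The antiderivative $\sinh(d\cdot w)/d$ has modulus at most $C/d$ there. Integration by parts proves (12).

**Step 6: proof of (b).** Let $x_u$ attain the maximum at $u$. Cauchy's formula gives

$$(\Psi_d[\mathbf M,x_u]f)(u)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Psi_d(z)}{z-x_u}\,\big((z-\mathbf M)^{-1}f\big)(u)\,dz.$$

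By (9) and (11), the curved part contributes at most $Cd\gamma/\Delta$ to the sum in (b).

The flat part lies on an ellipse, so its length inside any disc of radius $R$ is at most $2\pi R$. With (9), this gives

$$\int_{\Gamma_{\rm f}}\frac{|dz|}{|z-x|^2}\le\frac{4\pi}\Delta\qquad(x\in[-1,1]).$$

By the spectral theorem, it follows that

$$\int_{\Gamma_{\rm f}}\|(z-\mathbf M)^{-1}f\|_2^2\,|dz|\le\frac{4\pi}\Delta\|f\|_2^2.$$

Apply Cauchy–Schwarz jointly in $u$ and $z$, and use (7) with $y=0$. The flat part contributes at most $Ce^{-d\gamma}\|f\|_2/\Delta\le C/\Delta$.

The total is therefore at most

$$\frac{Cd\gamma}\Delta=Cd^2\cosh\gamma\,\sqrt{\gamma\coth\gamma}\le Cd^2e^{2\gamma}.\qquad∎$$

## B Analysis of Extrapolation and Learning

### B.1 Proof of Theorem 1

There is no error for $k\le b$. Let $k>b$ and write $k-1=sn+\ell$ as in (4). By (2), (4) and Lemma 1,

$$P_u(k)-\widetilde P_u(k)=\mathbb E\big[e_u(k-1-s\tau);\,\tau\le n\big],\qquad e_u(t):=1-\langle f,\Psi_d(\mathbf S_u^s)\mathbf S_u^tv_u\rangle.$$

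Since $\Pr(\tau\le n)\le\phi$, it suffices to bound $e_u(t)$ for $0\le t<B$.

**One node.** We have $0\le\mathbf S_u^tv_u\le1$. Self-adjointness and Lemma 3(a), with $\mathbf M=\mathbf S_u^s$, give $|e_u(t)|\le CH$.

**Sum over nodes.** The matrix $\mathbf S_u$ depends on $u$, so we compare it with $\mathbf P$. Since $\Psi_d(\mathbf P^s)\mathbf 1=\mathbf 1$,

$$e_u(t)=\big\langle\Psi_d(\mathbf P^s)f,\ \mathbf 1-\mathbf S_u^tv_u\big\rangle+\big\langle f,\ \big(\Psi_d(\mathbf P^s)-\Psi_d(\mathbf S_u^s)\big)\mathbf S_u^tv_u\big\rangle.\tag{13}$$

The value of $\mathbf 1-\mathbf S_u^tv_u$ at a node is the probability that a walk from that node, with budget $t+1$, visits $u$. These probabilities sum over $u$ to at most $B$. By Lemma 3(a), the absolute values of the first terms in (13) sum to at most $CBH$.

For the second term, fix $u$ and write $\mathbf S=\mathbf S_u$ and $v=v_u$. Every $\mathbf S^jv$ vanishes at $u$, so

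$$(\mathbf P-\mathbf S)\mathbf S^jv=(\mathbf P\mathbf S^jv)(u)\,\chi_u.$$

Away from $u$, the function $\mathbf P\chi_u$ equals $v-\mathbf Sv$. Hence

$$(\mathbf P\mathbf S^jv)(u)=\frac1{\pi_u}\langle v-\mathbf Sv,\mathbf S^jv\rangle=\int_{-1}^1x^j\,d\nu_u(x).$$

Here $\nu_u$ is the spectral measure of $\mathbf S$ at $v$, multiplied by $(1-x)/\pi_u$. It is nonnegative, and its mass is $(\mathbf Pv)(u)\le1$.

For each monomial of $\Psi_d$, telescoping gives

$$\mathbf P^{sl}-\mathbf S^{sl}=\sum_{a=0}^{s-1}\ \sum_{j+j'=l-1}\mathbf P^{sj+a}(\mathbf P-\mathbf S)\mathbf S^{sj'+s-1-a}.$$

So the second term of (13) equals

$$\pi_u\sum_{a=0}^{s-1}\int_{-1}^1\big(\Psi_d[\mathbf P^s,x^s]\,\mathbf P^af\big)(u)\;x^{t+s-1-a}\,d\nu_u(x).$$

The matrix $\mathbf P$ contracts both $L^1$ and $L^2$, so Lemma 3(b) applies to each $\mathbf P^af$. The absolute values of these terms therefore sum over $u$ to at most $Csd^2e^{2\gamma}\le Cbd\,e^{2\gamma}$. ∎

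### B.2 Proof of Theorem 2

**Bias.** The trajectories in a batch are independent, and $\mathbb EZ_{i,u}(k)=\widetilde P_{i,u}(k)$. Thus $\mathbb EU(\mathbf k)$ is (1) with $\widetilde P$ in place of $P$. By Theorem 1, $|1-\widetilde P_{i,u}(k)|\le1+CH\phi$. Replacing one factor at a time in each product gives

$$|\mathbb EU(\mathbf k)-r(\mathbf k)|\le Cm\big(BH+bd\,e^{2\gamma}\big)\phi\,(1+CH\phi)^{m-1}.$$

**Sampling error.** At most $\sum_i\min(k_i,b)\le B$ nodes contribute to $U(\mathbf k)$. By Lemma 1, $|Z_{i,u}(k)|\le3^d$. Hence $|U(\mathbf k)|\le2B\,4^{md}$.

The grid in line 5 has at most $(J+1)^m$ points. Hoeffding's maximal inequality gives

$$\mathbb E\max_{\mathbf k\text{ in the grid}}|\hat r(\mathbf k)-\mathbb EU(\mathbf k)|\le CB\,4^{md}\sqrt{m\ln(2J)/J}.$$

**Rounding.** Each step adds at most $1$ to the reward. Rounding an optimal allocation down to the grid therefore costs at most $mB/J$, which is absorbed by the sampling term. The loss is at most this cost plus twice the expected largest estimation error on the grid. ∎

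## C The Hard Instance

Fix an integer $L\ge1$ and $\beta>0$. Take the path $0,1,\dots,L$, give the edge $\{j,j+1\}$ weight $e^{2\beta j}$, and add a loop of weight $1/\beta$ at $0$. The sum of the weighted degrees is

$$W=\frac1\beta+2\sum_{j<L}e^{2\beta j}\le\frac{2e^{2\beta L}}\beta.$$

Attach $2B$ leaves to node $L$, each by an edge of weight $W/(2B)$. The total weighted degree is now $3W$. The walker starts at $0$, and

$$\ln(1/\pi_0)\le\ln(3W\beta)\le2\beta L+2.$$

We take $\beta=(H-2)/(2L)$, assuming $H>2$, so that this start has divergence at most $H$. At the interior nodes of the path, the walk has drift $\tanh\beta$.

Let $F(t)$ be the probability of reaching $L$ within $t$ moves. Let $R(k)$ be the expected number of distinct leaves visited with budget $k$.

**Lemma 4.** *For every integer $1\le t<B$, we have $R(B)\ge tF(B-1-t)/12$. If $R(B)>0$, then*

$$\mathrm{Loss}_T\ge\big(1-TF(b-1)\big)\,\frac{R(B)^2}{16\,B\,F(B)}.$$

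*Proof.* The mean return time to $L$ is $1/\pi_L\le3$. By Wald's identity, among the $t$ moves after first reaching $L$, at least $t/3$ start from $L$ in expectation. Each such move enters a leaf with probability at least $1/2$. Within budget $B$, that leaf is new with probability at least $1/2$. This proves the first claim.

For the second claim, use this graph as layer 1, with weight zero on the path nodes. Consider two instances: the leaves all have weight $0$ in the first, and weight $1$ in the second.

In both instances, layer 2 is a disjoint complete graph with a uniform start and node weights $\sigma=R(B)/(2B)$. We let its size tend to infinity, so that its reward with budget $k$ tends to $\sigma k$. Any further layers have zero node weights and stationary starts.

Note that $R(k)\le kF(B)$ for $k\le B$. Put $k_0=R(B)/(4F(B))$, and consider an allocation that gives $k_1$ steps to layer 1.

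- If $k_1\le k_0$, its reward in the second instance is at most $R(B)/4+R(B)/2$. It loses at least $R(B)/4$ there.
- If $k_1>k_0$, it loses at least $\sigma k_0=R(B)^2/(8BF(B))$ in the first instance.

The second amount is the smaller, because $R(B)\le BF(B)$.

Run the learner on both instances with the same randomness. The two outputs agree unless a training walk reaches $L$, which has probability at most $TF(b-1)$. Averaging the two losses proves the claim. ∎

**Lemma 5.** *Let $L\to\infty$ and $\beta L\to\infty$. Fix $\varepsilon'\in(0,1)$, and let $\eta\ge\beta$ vary arbitrarily. Then*

$$F\big((1+\varepsilon')L\coth\eta\big)\ge(1-o(1))\Big(\frac{\cosh\eta}{\cosh\beta}\Big)^{(1-\varepsilon')L\coth\eta}e^{-(\eta-\beta)L}.$$

*Proof.* Put $\mu=\tanh\eta$, so that $L\mu\to\infty$. Let $\mathbb Q$ be the law of the walk with drift $\mu$ at interior nodes and unchanged transitions at $0$. Up to the hitting time of $L$, let $N_0$ count the loop moves, $N_1$ the moves from $0$ to $1$, and $N$ the moves from interior nodes.

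Under $\mathbb Q$, a walk from $1$ reaches $L$ before $0$ with probability at least $1-e^{-2\eta}\ge\mu$. Hence

$$\mathbb E_{\mathbb Q}N_1\le\frac1\mu=o(L),\qquad\mathbb E_{\mathbb Q}N_0\le\frac1{\beta\mu}=o(L/\mu).$$

Generate the interior moves from independent signs of mean $\mu$, with partial sums $\Sigma_j$. Then $\Sigma_j\le L$ for $j\le N$, and $\Sigma_N=L-N_1$. By Kolmogorov's inequality, $\max_{j\le2L/\mu}|\Sigma_j-j\mu|=o(L)$ in probability.

It follows that both $N$ and the hitting time $N+N_0+N_1$ equal $(1+o(1))L/\mu$ in $\mathbb Q$-probability.

Up to the hitting time, the likelihood ratio of the original walk with respect to $\mathbb Q$ is

$$\Big(\frac{\cosh\eta}{\cosh\beta}\Big)^Ne^{-(\eta-\beta)(L-N_1)}\ge\Big(\frac{\cosh\eta}{\cosh\beta}\Big)^Ne^{-(\eta-\beta)L}.$$

Integrate this over the event that $N\ge(1-\varepsilon')L/\mu$ and the hitting time is at most $(1+\varepsilon')L/\mu$. ∎

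## D Proofs for the Exact Horizon

### D.1 Proof of Theorem 3

Put $\gamma=H/(2b)$ and $\kappa=b^2/B$, so that $\tanh\gamma=b/B^*$. Constants $C_\varepsilon$ may depend on $\varepsilon$ and $m$.

**Upper bounds.** Apply Theorem 2 with $s=1$ and let $T\to\infty$. If $B\le b$, nothing is extrapolated, so the estimator is unbiased and the loss tends to zero.

Suppose that $b<B\le(1-\varepsilon)B^*$. Then $\tanh\gamma\le(1-\varepsilon)b/B\le1-\varepsilon$. It follows that $\gamma\le C_\varepsilon b/B$ and $H\le C_\varepsilon\kappa$. In particular, $\kappa\to\infty$.

Let $\tanh\eta_0=b/B$. A direct computation and Pinsker's inequality give

$$I=b(\eta_0-\gamma)-B\ln\frac{\cosh\eta_0}{\cosh\gamma}\ge\frac{\varepsilon^2\kappa}2.\tag{14}$$

By Lemma 2, $\phi\le2e^{-I}$. Hence $H\phi\to0$, and

$$\mathrm{Loss}_\infty\le C_\varepsilon B\kappa e^{-I}=Be^{-(1+o(1))I}.$$

This proves part 1 and the upper bound in part 3.

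For the lower bounds, take $L=b$ in Section C. Then $\beta=\gamma-1/b$ and $F(b-1)=0$, so the bound of Lemma 4 does not depend on $T$.

**Part 2.** Since $\beta/\gamma\to1$, we have $b\coth\beta\sim B^*$. Lemma 5 with $\eta=\beta$ gives $F((1+\varepsilon/4)B^*)\to1$.

Take $t=\lfloor\varepsilon B/4\rfloor$. Eventually $B-1-t\ge(1+\varepsilon/4)B^*$, so Lemma 4 gives $R(B)\ge(1-o(1))\varepsilon B/48$. It then gives $\mathrm{Loss}_\infty\ge c\varepsilon^2B$.

**Lower bound in part 3.** Fix $0<\varepsilon'<\varepsilon/10$, and let $\tanh\eta=(1+4\varepsilon')b/B$. Since $b/B\le1/(1+\varepsilon)$,

$$\eta_0\le C_\varepsilon\frac bB,\qquad0\le\eta-\eta_0\le C_\varepsilon\varepsilon'\frac bB.$$

We also have

$$(1+\varepsilon')\,b\coth\eta\le(1-2\varepsilon')B,\qquad(1-\varepsilon')\,b\coth\eta\ge(1-5\varepsilon')B.$$

By Lemma 5,

$$-\ln F\big((1-2\varepsilon')B\big)\le b(\eta-\beta)-(1-5\varepsilon')B\ln\frac{\cosh\eta_0}{\cosh\gamma}+o(1).$$

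By (14) and $\ln\cosh\eta_0\le\eta_0^2/2$, the right side is eventually at most $I+C_\varepsilon\varepsilon'\kappa+2$.

The drift of the path is at most $\tanh\gamma$, so Lemma 2 gives $F(B)\le2e^{-I}$. Lemma 4 with $t=\lfloor\varepsilon'B\rfloor$ now yields

$$\mathrm{Loss}_\infty\ge c\,\varepsilon'^2B\exp\big(-I-C_\varepsilon\varepsilon'\kappa\big).$$

By (14), $\kappa\le2I/\varepsilon^2$ and $I\to\infty$. Since $\varepsilon'$ is arbitrarily small, the claim follows. ∎

### D.2 Proof of Theorem 4

The assumptions give $B^*\ge40b$. Hence $H\le b$, and so $b\to\infty$.

**Part 1.** We choose a stride for which $d\le8BH/b$ and the bias is $o(B)$. The sampling term in Theorem 2 is then $o(B)$ once $\ln T\ge CmBH/b$.

*Case 1: $b^2\le8BH$.* Take $s=1$. Then $d=b\le8BH/b$, and the bias is $o(B)$ by Section D.1 with $\varepsilon=1/2$.

*Case 2: $b^2>8BH$.* Take $s=\lfloor b^2/(4BH)\rfloor$. With $d$ and $\gamma$ as in (3),

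$$\frac{2BH}b\le d\le\frac{8BH}b,\qquad\frac Bs\le\frac{2Bd}b,\qquad\gamma\le1.$$

Thus $(B/s)\tanh\gamma\le BH/b\le d/2$. Lemma 2 gives

$$\phi\le2e^{-db/(16B)}\le2e^{-H/8}.$$

For fixed $m$, the bias is $O(BHe^{-H/8})=o(B)$.

**Part 2.** Use Section C with $L=\lfloor\sqrt{BH}/4\rfloor$. Since $H\le B$,

$$L\coth\beta\le L+\frac L\beta\le\Big(\frac38+o(1)\Big)B.$$

Lemma 5 with $\eta=\beta$ gives $F(B/2)\to1$. So $R(B)\ge cB$ by Lemma 4.

Since $B\ge20b$, eventually $L^2\ge bH$. Hence $b\tanh\beta\le bH/(2L)\le L/2$. Lemma 2, applied with $d=L$ and drift bound $\tanh(H/2L)$, gives

$$F(b)\le2e^{-L^2/(8b)}\le2e^{-BH/(130b)}.$$

If $\ln T\le BH/(200b)$, then $TF(b-1)\to0$. Lemma 4 now gives $\mathrm{Loss}_T\ge cB$. ∎

### D.3 Proof of Proposition 1

Let layer 1 have $M$ nodes of weight $1$, where $M$ is a multiple of $bB$, and name the nodes at random. In the first instance they form directed cycles of length $b$. In the second they form directed cycles of length $B$. The uniform start is stationary. Adding edges of equal, vanishing weight between all pairs makes the layer strongly connected and preserves stationarity.

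Layer 2 is a disjoint complete graph on $M$ nodes of weight $1/2$, with a uniform start. Any further layers have zero node weights.

Fix $T$ and let $M\to\infty$. In both instances, with probability tending to one, no node is seen twice during training. So the total variation distance between the two transcripts tends to zero.

In the limit, giving $k$ steps to layer 1 loses at least $(k-b)/2$ in the first instance and at least $(B-k)/2$ in the second. The average of these losses is $(B-b)/4$. ∎
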